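# The most detectable correlation: error exponents without labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed number $n\ge3$ of samples of $p$ normal variables is tested for correlation after the labels of the variables have been discarded. We ask how small the error probabilities can be at the *most favorable* correlation matrix with smallest eigenvalue at least $\delta$. If the Type I error is exponentially small in $p$, the best Type II error is $\exp(-\Theta(\delta^{-(n-2)/2}))$ for small $\delta$, however large $p$ is. Both errors can be exponentially small if and only if $\delta=O(p^{-2/(n-2)})$. For fixed $\delta$, clusters whose sizes follow Zipf's law can be detected with total error $\exp(-c(\log p)^{n-1})$, where $c$ is explicit. For three samples we prove that no matrix and no test improves on this constant.**

## I. Introduction

When thousands of variables are observed only a few times, their correlation matrix cannot be estimated, but one may still hope to decide whether it is the identity. Bassi and Hero [1] treat this problem for a fixed number $n$ of samples and a large number $p$ of variables. They represent each variable by a point on a sphere, its U-score [2], and shuffle the points, on the grounds that labels are redundant for detection. They then test the unlabeled cloud for uniformity and state error bounds that are exponential in $p$ or in $p^2$.

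This suggests a question. Once the labels are gone, which correlation matrix is the *easiest* to detect, and how reliably can it be detected? Duplicated variables are detected without error, so the answer must depend on a lower bound $\delta$ for the smallest eigenvalue. We impose no other restriction, and we let the test depend on the matrix.

With labels, $p/2$ known pairs of any fixed correlation already give two positive error exponents, by Hoeffding's inequality. We show that without labels *no* matrix does so unless $\delta=O(p^{-2/(n-2)})$, and that this threshold is sharp. For fixed $\delta$, a test with exponentially small Type I error is inconsistent at every alternative. For $n=3$ the least total error, over all matrices and all tests, is
$$\exp\Big(-(1+o(1))\frac{(\log p)^2}{4\operatorname{artanh}\sqrt\delta}\Big).\tag{1}$$
For $n\ge4$ we attain the speed $(\log p)^{n-1}$ but do not prove it optimal.

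The literature on high dimensional correlation tests mostly concerns least favorable or local alternatives [3]–[6]. Such results do not limit the performance at favorable ones. The closest work on unlabeled data concerns broken samples, where dependence comes from a hidden pairing [7], [8], and shuffled *independent* observations [9], [10]. We adapt a permanent bound of Han and Niles-Weed [9] to handle the independent part of the noise.

The remaining task is to show that an arbitrarily correlated Gaussian cloud looks uniform with a probability that is not too small. For (1) this takes an inequality akin to Gromov's waist theorem [11] and to its version for odd maps [12]. We need a separate scale for each coordinate, and symmetry under a circle. That symmetry also underlies the planar case of the Gromov–Milman theorem (see [13]).

Section II describes the scores through latent Gaussian variables. Sections III-A and III-B determine when error exponents exist, and Sections III-C and III-D treat the rates for fixed $\delta$. Two Gaussian inequalities are proved in the Appendix.

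## II. The geometry of resampled scores

Fix $n\ge3$ and put $d=n-1$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\sigma)$, and $D$ for relative entropy. Logarithms are natural. Constants $c,C>0$ depend only on $n$ unless stated otherwise.

### A. Latent representation of the data

*Scores:* The data are $n$ independent draws from a $p$-variate normal law with correlation matrix $R$ and arbitrary means and variances. Centering and normalizing the observations of variable $i$ gives its U-score $U_i=X_i/|X_i|$. Here the $X_i\in\mathbb R^d$ are centered and jointly normal, with $\mathbb E X_iX_j^T=R_{ij}I_d$.

The resampled data set $\mathbb V$ lists the scores in uniformly random order. Its law is $P_R$, and the null law is $Q=P_I=\sigma^{\otimes p}$.

*Latent variables:* Suppose $R\succeq\delta I$, with $0<\delta<1$, and set
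$$K=\delta^{-(n-2)/2},\qquad \kappa=\operatorname{artanh}\sqrt\delta .$$
Choose $v_1,\dots,v_p\in\mathbb R^p$ with Gram matrix $R-\delta I$. We may write
$$X_i=Y_i+\sqrt\delta\,Z_i,\qquad Y_i=G^Tv_i,$$
where the $p\times d$ matrix $G$ and the vectors $Z_i$ are independent and standard normal.

Let $\chi$ be the length of a standard normal vector in $\mathbb R^d$. Given $G$, the scores are independent, with $\sigma$-densities $k_{Y_i}$, where
$$k_y(u)=e^{-|y|^2/(2\delta)}\;\mathbb E\exp\big(\chi\,y\cdot u/\sqrt\delta\big).\tag{2}$$
Completing the square gives
$$\mathbb E[(1+\chi)e^{s\chi}]\le C(1+s)^de^{s^2/2},\qquad s\ge0.\tag{3}$$
Let $P^G$ be the law of $\mathbb V$ given $G$, and define
$$\bar k=\frac1p\sum_ik_{Y_i},\qquad \Delta=\|\bar k-1\|^2,\qquad \tau=\frac2p\sum_i\|k_{Y_i}\|^2 .$$

*Cluster matrices:* A partition of the variables defines a matrix $R\succeq\delta I$, with correlation $1-\delta$ within clusters and $0$ between them. The variables of a cluster share one latent vector, and different clusters are independent.

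### B. Statistical properties

Two standard normal vectors in $\mathbb R^d$ with cross-covariance $\rho I_d$, $0\le\rho<1$, have directions with joint density $h_\rho(u\cdot u')$ relative to $\sigma\otimes\sigma$, where
$$h_\rho(x)=(1-\rho^2)^{d/2}\sum_{j\ge0}b_j(\rho x)^j,\qquad b_j=\frac{(\mathbb E\chi^j)^2}{j!}\asymp(j+1)^{d-3/2}.\tag{4}$$
This is Fisher's formula [14]. It follows by passing to polar coordinates and rescaling both radii by $\sqrt{1-\rho^2}$. The order of $b_j$ comes from Stirling's formula.

**Proposition 1.** *If $Y\sim N(0,vI_d)$, then $\mathbb Ek_Y(u)=1$ and*
$$\mathbb E\|k_Y-1\|^2\le C\,\frac{v}{v+\delta}\Big(\frac{v+\delta}{\delta}\Big)^{(d-1)/2}.$$

*Proof:* The first claim holds by rotation invariance. The function $\mathbb E\,k_Y(u)k_Y(u')$ is the joint density of the directions of $Y+\sqrt\delta Z_1$ and $Y+\sqrt\delta Z_2$, and it is continuous by (3). Hence $\mathbb E\|k_Y-1\|^2=h_\rho(1)-1$, with $\rho=v/(v+\delta)$. By (4), this is at most $C\rho$ for $\rho\le1/2$ and at most $C(1-\rho)^{-(d-1)/2}$ otherwise. ■

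**Proposition 2.** *Let $Y\sim N(0,(1-\delta)I_d)$, and let $U$ have conditional density $k_Y$. If $f$ is a spherical harmonic of degree $\ell$, then $\mathbb E[f(U)\mid Y/|Y|]=\theta_\ell f(Y/|Y|)$, where $\theta_\ell\ge c_\delta e^{-\kappa\ell}$ and $c_\delta>0$ depends only on $n,\delta$.*

*Proof:* The two directions have density $h_\rho$ with $\rho=\sqrt{1-\delta}=1/\cosh\kappa$. By the Funk–Hecke formula, this kernel acts on degree $\ell$ as a scalar $\theta_\ell$.

The Poisson kernel at radius $e^{-\kappa}$ acts on degree $\ell$ as $e^{-\kappa\ell}$. It is a positive multiple of $(1-\rho x)^{-d/2}$, whose Taylor coefficients have order $(j+1)^{d/2-1}\rho^j$. Since $d/2-1\le d-3/2$, subtracting a small multiple $c_\delta$ of the Poisson kernel from $h_\rho$ leaves nonnegative Taylor coefficients. Each kernel $(u\cdot u')^j$ is positive semidefinite, so $\theta_\ell-c_\delta e^{-\kappa\ell}\ge0$. ■

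The next proof uses the complex Gaussian representation of permanents as in [9], with a modified reference measure.

**Proposition 3.** *For every $G$ and every $\epsilon>0$,*
$$D(P^G\|Q)\le2p\Delta+p\epsilon+\tau\log(1+1/\epsilon).$$

*Proof:* Let $f=dP^G/dQ$, $\tilde k=\max(\bar k,1/2)$ and $B_{ij}=\int k_{Y_i}k_{Y_j}/\tilde k\,d\sigma$. Every marginal of $P^G$ has density $\bar k$, so Jensen's inequality gives
$$D(P^G\|Q)\le p\int\bar k\log\tilde k\,d\sigma+\log\int\frac{f^2}{\tilde k^{\otimes p}}\,dQ .$$
The first term is at most $2p\Delta$, because $x\log\max(x,1/2)\le(x-1)+2(x-1)^2$ for $x\ge0$. The last integral equals $\operatorname{per}(B)/p!$.

The matrix $B/p$ is positive semidefinite, with nonnegative entries and row sums at most one. Its eigenvalues $\lambda_j$ therefore lie in $[0,1]$, and their sum is at most $\tau$. Let $\zeta$ be a circular complex normal vector with covariance $B$, and put $T=p^{-1}\sum|\zeta_i|^2$. For $0<z<1$, Wick's formula and the arithmetic–geometric mean inequality give
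$$\frac{\operatorname{per}B}{p!}=\frac{\mathbb E\prod|\zeta_i|^2}{p!}\le\frac{\mathbb ET^p}{p!}\le z^{-p}\,\mathbb Ee^{zT}=z^{-p}\prod_j\frac1{1-z\lambda_j}\le z^{-p}(1-z)^{-\tau}.$$
The last step uses the convexity of $\lambda\mapsto-\log(1-z\lambda)$. Take $z=1/(1+\epsilon)$. ■

## III. Correlation detection without labels

A test of $R=I$ is *label-free* if it is a possibly randomized function of $\mathbb V$. Its error probabilities are $\mathbb P_{\rm I}=Q(\text{reject})$ and $\mathbb P_{\rm II}=P_R(\text{accept})$. For $a\ge1$ define
$$\mathcal E(p,\delta,a)=\sup\log(1/\mathbb P_{\rm II}),$$
where the supremum runs over all correlation matrices $R\succeq\delta I$ and all label-free tests with $\mathbb P_{\rm I}\le e^{-a}$. An upper bound on $\mathcal E$ thus applies to each matrix separately.

We shall use a standard consequence of data processing: for laws $P,P'$ and a possibly randomized event $A$,
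$$P(A)\log\frac1{P'(A)}\le D(P\|P')+\log2.\tag{5}$$

### A. A bound for every test

**Proposition 4.** *There is a constant $C$, depending only on $n$, such that*
$$\mathcal E(p,\delta,a)\le C\Big(1+\frac{Kp}a\Big)\qquad\text{whenever}\qquad a\ge CK\log(2+p/K).$$

*Proof:* We change the law of $G$, at a small cost in entropy, so that $\bar k$ becomes nearly uniform. The variational choice below is in the spirit of Lewis's change of density [15].

For $t>0$, minimize
$$\Phi(\Omega)=\tfrac12(\operatorname{tr}\Omega-p-\log\det\Omega)+t\sum_i\big(v_i^T\Omega v_i+\delta\big)^{1/2}$$
over positive definite $p\times p$ matrices. The first term is coercive, so a minimizer $\Omega$ exists. Put
$$\Gamma_{ij}=v_i^T\Omega v_j,\qquad s_i=\Gamma_{ii}+\delta,\qquad W=\operatorname{diag}(t/\sqrt{s_i}),$$
and let $V$ have rows $v_i^T$. Stationarity reads
$$\Omega^{-1}=I+V^TWV.$$
Hence $\Omega\preceq I$ and $s_i\le1$. Moreover $W^{1/2}V\Omega^{1/2}$ is a contraction, so $\Gamma\preceq W^{-1}$.

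Let $\nu$ be the law under which the columns of $G$ are independent $N(0,\Omega)$, and put $P'=\mathbb E_\nu P^G$. The first term of $\Phi$ is the relative entropy of one column. Therefore
$$D(P'\|P_R)\le d\,\Phi(\Omega)\le d\,\Phi(I)=dtp.\tag{6}$$

Apply Lemma 9 to $f_i(y)=k_y(u)-1$, integrate over $u$, and use Proposition 1:
$$p\,\mathbb E_\nu\Delta\le\frac Cp\sum_i\frac{\sqrt{s_i}}{t\,\Gamma_{ii}}\cdot\frac{\Gamma_{ii}}{s_i}\Big(\frac{s_i}\delta\Big)^{(d-1)/2}=\frac{CK}{tp}\sum_is_i^{(d-2)/2}\le\frac{CK}t.$$
Proposition 1 also gives $\mathbb E_\nu\tau\le CK$. By convexity of $D$ and Proposition 3 with $\epsilon=K/p$,
$$D(P'\|Q)\le C_0K/t+C_0K\log(2+p/K).$$

Choose $t=4C_0K/a$. If the constant in the hypothesis is large enough, then $D(P'\|Q)+\log2\le a/2$. By (5), a test with $\mathbb P_{\rm I}\le e^{-a}$ has $P'(\text{reject})\le1/2$. Applying (5) to acceptance and using (6) gives
$$\log(1/\mathbb P_{\rm II})\le2dtp+2\log2=8dC_0Kp/a+2\log2.\qquad■$$

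For fixed $\delta$ and $a=\alpha p$, the Type II error is thus bounded away from zero, uniformly over all $R\succeq\delta I$ and all large $p$.

This is incompatible with the $e^{-cp^2}$ bounds of [1, Prop. 5], for instance at a fixed positive equicorrelation. Those bounds rest on negative association of the pairwise distances [1, Lemma 8], which fails. Under $Q$, three given scores are mutually within distance $\epsilon$ with probability of order $\epsilon^{2(n-2)}$, whereas negative association would give $O(\epsilon^{3(n-2)})$. The Type II exponent in [1, Prop. 6] is zero for normal data, since each score is marginally uniform.

### B. The empirical entropy test

The entropy test of [1] nevertheless attains the bound of Proposition 4 if its resolution is matched to $\delta$. Partition the sphere into $m=\lfloor K\rfloor$ cells of equal measure and diameter at most $Cm^{-1/(d-1)}\le C'\sqrt\delta$. Such partitions exist for every $m$ [16]. Let $\hat\mu$ be the empirical distribution of the scores over the cells, and $H$ the Shannon entropy. Reject when
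$$\log m-H(\hat\mu)\ge\alpha+\log4.\tag{7}$$

**Proposition 5.** *For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $n$ and $\alpha$, such that for $C_\alpha\le K\le p/C_\alpha$,*
$$C_\alpha^{-1}\,\delta^{-(n-2)/2}\le\mathcal E(p,\delta,\alpha p)\le C_\alpha\,\delta^{-(n-2)/2}.$$
*The lower bound is attained by the test (7).*

*Proof:* The upper bound follows from Proposition 4.

Since $m\le p$, there are at most $4^p$ types. A type $\mu$ has null probability at most $e^{-p(\log m-H(\mu))}$ [17, Ch. 11]. Thus (7) has $\mathbb P_{\rm I}\le e^{-\alpha p}$.

For a small $\varepsilon>0$, take the cluster matrix with $J=\lfloor\varepsilon m\rfloor$ clusters whose sizes differ by at most one. As $K$ is large, $\delta\le1/2$. Choose $r_0,r_1>0$, depending only on $n$, with $\mathbb P(|Y_i|<r_0)\le1/16$ and $\mathbb P(|Z_i|>r_1)\le1/8$.

By Hoeffding's inequality, the following both hold outside an event of probability at most $e^{-J/128}+e^{-p/32}$:

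- At most $J/8$ clusters have a latent vector shorter than $r_0$. These contain at most $p/4$ variables.
- At most $p/4$ variables have $|Z_i|>r_1$.

Each remaining score lies within $2r_1\sqrt\delta/r_0$ of the latent direction of its cluster. By comparison of volumes, a cap of that radius meets at most $C_1$ cells. Half of the scores therefore lie in at most $C_1\varepsilon m$ cells. Applying (5) to $\hat\mu$ and the uniform law on the cells gives
$$\log m-H(\hat\mu)\ge\tfrac12\log\frac1{C_1\varepsilon}-\log2 .$$
For $\varepsilon=\varepsilon(n,\alpha)$ small enough, this implies (7). Hence $\mathbb P_{\rm II}\le2e^{-J/128}$, which is the claim once $C_\alpha$ is large. ■

**Corollary 6.** *Let $\delta_p\in(0,1)$. There exist correlation matrices $R_p\succeq\delta_pI$ and label-free tests whose two errors both decay exponentially in $p$ if and only if $\delta_p=O(p^{-2/(n-2)})$.*

*Proof:* If $K/p\to0$ along a subsequence, Proposition 4 gives $\mathcal E(p,\delta_p,\alpha p)=o(p)$ along it, for every $\alpha>0$. Otherwise $K\ge c'p$ for some $c'>0$. Increasing $\delta_p$ only shrinks the class of matrices, so we may take $K/p$ to be a small constant. Proposition 5 with $\alpha=1$ then applies. ■

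At this threshold, the noise level $\sqrt\delta$ is comparable to the spacing of $p$ points on the sphere.

### C. The spherical harmonic test

From now on $\delta$ is fixed, constants may depend on it, and $w=p/a\to\infty$. Put
$$L=\Big\lfloor\frac{\log w}{2\kappa}\Big\rfloor,\qquad r=p\,w^{-1/2}(\log w)^{2d}.$$
The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell\sim2\ell^{d-2}/(d-2)!$. Let $\Psi=(\Psi_1,\dots,\Psi_N)$ list real orthonormal bases for the degrees $1,\dots,L$, and let $\ell(b)$ be the degree of $\Psi_b$. Then $N=O((\log w)^{d-1})$, and $|\Psi(u)|^2=N$ by the addition theorem. Reject when
$$|S|>r,\qquad S=\sum_i\Psi(U_i).\tag{8}$$
This is a Sobolev test in the sense of Giné [18]. Its statistic for $L=1$ is equivalent to the average squared distance of [1].

The alternative is a cluster matrix following Zipf's law. Put $q=p/(1+\log w)$ and $J=\lfloor w^{3/4}\rfloor$. Since $p\ge w$, we have $J\le q$ for large $w$. Take clusters of sizes $p_j=\lfloor q/j\rfloor$ for $1\le j\le J$. These sizes sum to at most $p$, and the remaining variables are singletons.

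**Proposition 7.** *Fix $n\ge3$ and $\delta\in(0,1)$. If $a\ge1$ and $w=p/a\to\infty$, then*
$$\mathcal E(p,\delta,a)\ge(1-o(1))\,\frac{(\log w)^{n-1}}{(n-1)!\,(2\kappa)^{n-2}}.$$
*This bound is attained by the test (8) at the Zipf matrix.*

*Proof:* For independent scores, Hoeffding's inequality in each coordinate gives, for large $w$,
$$\mathbb P(|S-\mathbb ES|>r)\le2Ne^{-r^2/(2pN^2)}\le e^{-a(\log w)^{2d}}.\tag{9}$$
In particular $\mathbb P_{\rm I}\le e^{-a}$.

Under the alternative, let $\psi(y)=\int\Psi k_y\,d\sigma$ and $\bar S=\sum_i\psi(Y_i)$. Conditionally on $G$, (9) shows that $\mathbb P_{\rm II}\le\mathbb P(|\bar S|\le2r)+e^{-(\log w)^{2d}}$.

We bound the first term by the Fourier method of Esseen and Halász (see [19]). If $\varphi$ is the characteristic function of $\bar S$ and $\lambda\sim N(0,r^{-2}I_N)$, then
$$\mathbb P(|\bar S|\le2r)\le e^2\,\mathbb Ee^{-|\bar S|^2/(2r^2)}\le e^2\,\mathbb E|\varphi(\lambda)|.$$

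Fix $\lambda$ with $|\lambda|\le\lambda_*:=J/(2q\sqrt N)$. Let $\xi=\lambda\cdot(\psi(Y)-\psi(Y'))$, where $Y,Y'$ are independent $N(0,(1-\delta)I_d)$. Independence of the clusters gives
$$|\varphi(\lambda)|^2\le\prod_{j\le J}\mathbb E\cos(p_j\xi)\le\exp\Big(-\mathbb E\sum_{j\le J}(1-\cos p_j\xi)\Big).$$
We have $q|\xi|\le J$. At least $q|\xi|/2-1$ positive integers $j$ lie in $[q|\xi|/2,\,q|\xi|]$. For each of them $p_j|\xi|\in[1/2,2]$, so $1-\cos p_j\xi\ge1/10$. Consequently
$$|\varphi(\lambda)|\le2\exp(-q\,\mathbb E|\xi|/40).$$

Since $\mathbb E\psi(Y)=0$, Jensen's inequality and Proposition 2 give
$$\mathbb E|\xi|\ge\mathbb E|\lambda\cdot\psi(Y)|\ge\frac{\big|\mathbb E[(\lambda\cdot\psi(Y))\,\Psi(Y/|Y|)]\big|}{\sqrt N}\ge\frac1N\sum_{b=1}^N\theta_{\ell(b)}|\lambda_b| .$$

Now integrate over $\lambda$, whose density is at most $r^N$. Since $r\lambda_*\ge w^{1/4}$ for large $w$, the event $|\lambda|>\lambda_*$ has probability at most $2^{N/2}e^{-\sqrt w/4}$. Thus
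$$\mathbb E|\varphi(\lambda)|\le2\prod_{\ell=1}^L\Big(\frac{80Nr}{q\,\theta_\ell}\Big)^{N_\ell}+2^{N/2}e^{-\sqrt w/4}.$$
By Proposition 2, minus the logarithm of the product is at least
$$\sum_{\ell=1}^LN_\ell\Big(\tfrac12\log w-\kappa\ell-O(\log\log w)\Big)\sim\frac{2\kappa L^d}{d!}\sim\frac{(\log w)^d}{d!\,(2\kappa)^{d-1}} .$$
The other error terms are negligible in comparison. ■

### D. The exact rate for three samples

When $n=3$ the scores lie on a circle, and Proposition 7 is optimal, constant included.

**Proposition 8.** *Let $n=3$ and fix $\delta\in(0,1)$. If $a/\log p\to\infty$ and $w=p/a\to\infty$, then*
$$\mathcal E(p,\delta,a)\sim\frac{(\log w)^2}{4\kappa}.$$
*The infimum of $\mathbb P_{\rm I}+\mathbb P_{\rm II}$ over all correlation matrices $R\succeq\delta I$ and all label-free tests is given by (1).*

*Proof:* For the first claim, only the upper bound remains. Identify $\mathbb R^2$ with $\mathbb C$. Then $G$ becomes a vector $g\in\mathbb C^p$, whose law is the standard Gaussian measure $\gamma$ of $\mathbb R^{2p}$, and $Y_i=v_i^Tg$. Define
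$$\psi_\ell(y)=\int u^\ell k_y(u)\,d\sigma(u),\qquad F_\ell(g)=\frac1p\sum_i\psi_\ell(v_i^Tg).$$
Then $F_\ell(e^{\mathrm i\vartheta}g)=e^{\mathrm i\ell\vartheta}F_\ell(g)$, and Parseval's identity gives $\Delta=2\sum_{\ell\ge1}|F_\ell|^2$.

*Decay of the harmonics.* Fix $0<\kappa'<\kappa$. Since $\sinh^2\kappa=\delta/(1-\delta)$, we can choose $\beta$ with
$$\frac{\sinh^2\kappa'}{2\delta}<\beta<\frac1{2(1-\delta)}.$$
Constants may now depend on $\kappa'$ and $\beta$, but not on $p$ or $R$.

With $u=(\cos\vartheta,\sin\vartheta)$, formula (2) is entire and periodic in $\vartheta$. On the strip $|\operatorname{Im}\vartheta|\le\kappa'$ we have $|y\cdot u|\le|y|\cosh\kappa'$. By (3), on this strip
$$|k_y|+|\nabla_yk_y|\le C(1+|y|)^3\exp\frac{|y|^2\sinh^2\kappa'}{2\delta}\le Ce^{\beta|y|^2}.$$
In particular $\|k_y\|^2\le\sup_uk_y(u)\le Ce^{\beta|y|^2}$. Shifting the contour in the definition of $\psi_\ell$ gives
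$$|\nabla\psi_\ell(y)|\le Ce^{-\kappa'\ell}e^{\beta|y|^2}.$$

The number $A=\mathbb Ee^{\beta|Y_i|^2}=(1-2\beta(1-\delta))^{-1}$ is finite. Consider
$$\mathcal K=\Big\{g:\ \frac1p\sum_ie^{\beta|v_i^Tg|^2}\le2A\Big\}.$$
This set is closed, convex and invariant under $g\mapsto e^{\mathrm i\vartheta}g$. Markov's inequality gives $\gamma(\mathcal K)\ge1/2$. On $\mathcal K$ we have $\tau\le C$, and $F_\ell$ is Lipschitz with constant $Ce^{-\kappa'\ell}$, because $|v_i|\le1$.

*Probability of near uniformity.* Apply Lemma 10 to $2\sqrt xF_1,\dots,2\sqrt xF_L$ and let $L\to\infty$. As $x\to\infty$,
$$\int_{\mathcal K}e^{-x\Delta}\,d\gamma\ge\frac12\prod_{\ell\ge1}\big(1+Cxe^{-2\kappa'\ell}\big)^{-1}\ge\exp\Big(-\frac{(\log x)^2}{4\kappa'}-O(\log x)\Big).$$
Take $x=8w(\log w)^3$ and $\mathcal A=\mathcal K\cap\{\Delta\le1/(8w)\}$. Outside $\mathcal A$ the integrand is at most $e^{-(\log w)^3}$, so
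$$\gamma(\mathcal A)\ge\exp\Big(-(1+o(1))\frac{(\log w)^2}{4\kappa'}\Big).$$

*The error bounds.* On $\mathcal A$, Proposition 3 with $\epsilon=1/p$ gives $D(P^G\|Q)\le a/4+C\log p$. By (5), for large $p$, a test with $\mathbb P_{\rm I}\le e^{-a}$ rejects with conditional probability at most $1/2$ on $\mathcal A$. Hence $\mathbb P_{\rm II}\ge\gamma(\mathcal A)/2$. Letting $\kappa'\uparrow\kappa$ proves the first claim.

For (1), take $a=(\log p)^2/(4\kappa)$, so that $\mathcal E(p,\delta,a)\sim a$. Every test has $\mathbb P_{\rm I}>e^{-a}$ or $\mathbb P_{\rm II}\ge e^{-(1+o(1))a}$. The test (8) at the Zipf matrix makes both errors at most $e^{-(1-o(1))a}$. ■

## IV. Conclusion

For every $n\ge3$, discarding the labels rules out exponential decay of both errors, unless the smallest eigenvalue is $O(p^{-2/(n-2)})$. Under an exponential Type I constraint, the empirical entropy test attains the best possible order of $\log(1/\mathbb P_{\rm II})$. For fixed $\delta$ and three samples, Zipf clusters are the most detectable correlation structure, to first order in the exponent.

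For fixed $\delta$ and $n\ge4$, Propositions 4 and 7 leave a gap between $(\log w)^{n-1}$ and $w$. The proof of Proposition 8 does not extend, because on higher dimensional spheres every circle of rotations fixes some nonconstant harmonics. Related topological obstructions arise in the Gromov–Milman problem [13].

## References

[1] F. Bassi and A. O. Hero, "Large scale correlation detection," in *Proc. IEEE ISIT*, 2012.

[2] A. O. Hero and B. Rajaratnam, "Large scale correlation screening," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[3] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[4] E. Arias-Castro, S. Bubeck, and G. Lugosi, "Detecting positive correlations in a multivariate sample," *Bernoulli*, vol. 21, 2015.

[5] D. Leung and Q.-M. Shao, "Asymptotic power of Rao's score test for independence in high dimensions," *Bernoulli*, vol. 25, 2019.

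[6] P. R. Hansen, W. Ploberger, and C. Tong, "Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives," arXiv:2609.27200.

[7] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions," arXiv:2503.14619.

[8] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186.

[9] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[10] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[11] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[12] A. Akopyan and R. Karasev, "Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures," arXiv:1808.07350.

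[13] V. L. Dol'nikov and R. N. Karasev, "Dvoretzky type theorems for multivariate polynomials and sections of convex bodies," arXiv:1009.0392.

[14] R. A. Fisher, "Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population," *Biometrika*, vol. 10, 1915.

[15] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[16] P. Leopardi, "Diameter bounds for equal area partitions of the unit sphere," *Electron. Trans. Numer. Anal.*, vol. 35, 2009.

[17] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] E. Giné, "Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms," *Ann. Statist.*, vol. 3, 1975.

[19] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

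[20] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[21] M. F. Atiyah and R. Bott, "The moment map and equivariant cohomology," *Topology*, vol. 23, 1984.

[22] H. Federer, *Geometric Measure Theory*. Springer, 1969.

## Appendix

The first lemma is a weighted form of a standard Hermite variance bound.

**Lemma 9.** *Let $Y_i\in\mathbb R^d$ be centered and jointly normal, with $\mathbb EY_iY_j^T=\Gamma_{ij}I_d$ and $\Gamma_{ii}>0$. Suppose $\Gamma\preceq W^{-1}$ for a positive diagonal matrix $W$. If the $f_i(Y_i)$ are centered and square integrable, then*
$$\mathbb E\Big(\sum_if_i(Y_i)\Big)^2\le\sum_i\frac{\mathbb Ef_i(Y_i)^2}{W_{ii}\Gamma_{ii}}.$$

*Proof:* Let $B$ be the correlation matrix of $\Gamma$, so that $B\preceq M:=\operatorname{diag}(1/(W_{ii}\Gamma_{ii}))$. By Schur's product theorem, its entrywise powers satisfy $B^{\circ j}\preceq M\circ B^{\circ(j-1)}=M$ for $j\ge1$.

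Expand each $f_i(Y_i)$ in orthonormal Hermite polynomials of $Y_i/\sqrt{\Gamma_{ii}}$. There are no constant terms. A polynomial of total degree $j\ge1$, with coefficient vector $x\in\mathbb R^p$, contributes $x^TB^{\circ j}x$ to the left side and $x^TMx$ to the right side. ■

The second lemma combines Caffarelli's contraction theorem, used for waist inequalities in [12], with the deformation argument of equivariant localization [21].

**Lemma 10.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb C^p=\mathbb R^{2p}$. Let $\mathcal K$ be a closed convex set of positive measure, invariant under $g\mapsto e^{\mathrm i\vartheta}g$. For $1\le\ell\le L$, let $F_\ell:\mathcal K\to\mathbb C$ be $\Lambda_\ell$-Lipschitz, with $F_\ell(e^{\mathrm i\vartheta}g)=e^{\mathrm i\ell\vartheta}F_\ell(g)$. Then*
$$\int_{\mathcal K}\exp\Big(-\frac12\sum_\ell\ell\,|F_\ell|^2\Big)d\gamma\ge\gamma(\mathcal K)\prod_{\ell=1}^L\frac1{1+\Lambda_\ell^2}.$$

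*Proof:* Caffarelli's theorem states that the quadratic optimal transport map from $\gamma$ to $\gamma(\cdot\mid\mathcal K)$ is 1-Lipschitz [20], [12, Sec. 6]. By uniqueness, this map commutes with $g\mapsto e^{\mathrm i\vartheta}g$. Composing with it reduces the claim to $\mathcal K=\mathbb C^p$.

Convolution with a narrow isotropic Gaussian preserves the hypotheses and approximates $F_\ell$ uniformly. We may thus assume that $F=(F_1,\dots,F_L)$ is smooth, with bounded derivatives of every positive order.

For $0\le t\le1$ define
$$\eta_t=\tfrac12\operatorname{Im}\Big(\sum_j\bar g_j\,dg_j+t\sum_\ell\bar F_\ell\,dF_\ell\Big),\qquad\omega_t=d\eta_t,\qquad H_t=\tfrac12|g|^2+\tfrac t2\sum_\ell\ell\,|F_\ell|^2 .$$
Let $\iota$ denote contraction with the vector field $g\mapsto\mathrm ig$, and let a dot denote $\partial_t$. Equivariance gives $\iota\eta_t=H_t$. The form $\eta_t$ is invariant under the circle, so Cartan's formula gives $\iota\omega_t=-dH_t$.

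The form $\dot\eta_t\wedge\omega_t^p$ has degree $2p+1$ and therefore vanishes. Contracting it yields
$$\dot H_t\,\omega_t^p=p\,dH_t\wedge\dot\eta_t\wedge\omega_t^{p-1}.$$
It follows that
$$\partial_t\big(e^{-H_t}\omega_t^p\big)=d\big(p\,e^{-H_t}\,\dot\eta_t\wedge\omega_t^{p-1}\big).$$
All coefficients are bounded by a polynomial times $e^{-|g|^2/2}$. By Stokes' theorem, $\int e^{-H_t}\omega_t^p$ is constant in $t$. Its value at $t=0$ gives
$$\int_{\mathbb C^p}e^{-H_1}\,\frac{\omega_1^p}{p!}=(2\pi)^p.\tag{10}$$

The form $\omega_1$ is the pullback of the standard symplectic form $\omega$ of $\mathbb C^{p+L}$ by $g\mapsto(g,F(g))$. Wirtinger's inequality states that $|\omega^p/p!|$ is at most the Euclidean volume form on every real $2p$-plane [22, Sec. 1.8.2]. If $F'$ is the real $2L\times2p$ Jacobian matrix, the Lebesgue density of $\omega_1^p/p!$ is therefore at most
$$\det(I+F'^TF')^{1/2}=\det(I+F'F'^T)^{1/2}\le\prod_\ell(1+\Lambda_\ell^2).$$
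The last step is Hadamard's inequality, since the two rows of $F'$ belonging to $F_\ell$ each have length at most $\Lambda_\ell$. Substituting this bound in (10) proves the lemma. ■
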